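# Aggregation of Rational Inattention–Additive Random Utility Models with Many Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives the demand system generated by heterogeneous, rationally inattentive decision makers who face a large choice set. Taste shifters and payoff shocks are independent and log-concave, and may be normal. The prior over the bounded observable attributes may have any dependence structure. Under a tail condition, we prove that both unobserved components integrate out. Choice probabilities converge in total variation to a logit whose weights are a fractional power of the ex ante market shares, and the two distributions enter through a single number. When the tails are of exponential type, with scales $\sigma_0$ for tastes and $\sigma_1$ for shocks, the result holds if and only if the information cost satisfies $\lambda\le\sigma_1-\sigma_0$. The limit yields a welfare formula, a geometrically convergent inner solver, and an estimator that neither specifies nor simulates the unobservables. Under independent, identical priors, perfect-information logit fits exactly in the limit but understates preferences over uncertain attributes by an explicit factor.

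## 1 Introduction

Under rational inattention, a decision maker (DM) chooses what to learn before she acts (Sims, 2003; Matějka and McKay, 2015). The rational inattention–additive random utility model (RI–ARUM) of Kristensen and Zhu (2026) adds the unobserved heterogeneity that empirical work requires. Each DM then solves her own information problem and forms her own consideration set, so demand is an integral of solutions to constrained optimization problems. Zhu (2026) estimates the model by simulating this integral, taking the distributions of the unobservables and the information cost as known. This paper asks whether the integral has a simple form when there are many alternatives, and how that form depends on the distributions.

In our setting, the payoff of alternative $j$ has a known component $u_j+\varepsilon_{0,j}$ and an uncertain component $z_j+\varepsilon_{1,j}$. The indices $u$ and $z$ depend on observed covariates. The DM has a prior $\mu$ over $z$ and pays $\lambda$ per unit of Shannon information. Our main result is that the conditional choice probabilities (CCPs) approach

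$$
\Lambda_j(z)=\frac{q_j^{\kappa}\exp\{(u_j+z_j)/(s+\lambda)\}}{\sum_\ell q_\ell^{\kappa}\exp\{(u_\ell+z_\ell)/(s+\lambda)\}},
\qquad q_j=\int\Lambda_j\,d\mu,
\qquad \kappa=\frac{\lambda}{s+\lambda}.
\tag{1}
$$

Convergence is uniform over covariates and priors. The distributions of $\varepsilon_0$ and $\varepsilon_1$ matter only through the scalar $s$. We also find the threshold at which this aggregation breaks down. Beyond it, each DM concentrates on a bounded number of favorites.

Earlier closed forms rely on special distributions. Bertoli et al. (2020) and Brown and Jeon (2024) use independent priors from the family of Cardell (1997), whose defining property is that adding a Gumbel variable produces another Gumbel variable. Porcher (2020) combines Shannon costs with privately observed preference shocks, also under a specially chosen distribution. The functional form (1) has appeared as well. Engh (2025) obtains it for a single DM from a modified information cost, and Walker-Jones (2019) obtains related fractional powers from costs that differ across information sources. Our contribution is to derive (1) from the ordinary Shannon cost, as the aggregate behavior of a heterogeneous population, without a parametric distribution.

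Extreme-value limits are familiar in perfect-information models (Menzel, 2015; Gabaix et al., 2016). Those arguments do not apply directly, because the attention paid to one alternative is endogenous and depends on the DM's tastes for all the others. With normal shocks, her attention also determines which part of the tail is relevant, and hence the logit scale itself.

The limit bears on a numerical finding of Zhu (2026): perfect-information logit can fit about as well as the RI–ARUM while roughly halving the coefficients on uncertain attributes. We show that a good fit together with attenuation is a general feature of large markets with independent, identical priors.

Section 2 sets out the model. Section 3 states the aggregation theorem and its converse. Sections 4 and 5 treat computation and estimation, and Section 6 concludes. Proofs are in the appendices.

## 2 The RI–ARUM with Many Alternatives

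Let $\mathcal J=\{0,\ldots,J\}$ and $n=J+1$. The payoff components are

$$
V_{0,j}=u_j+\varepsilon_{0,j},\qquad V_{1,j}=z_j+\varepsilon_{1,j},\qquad j\in\mathcal J.
$$

Subtracting the payoff of alternative $0$ leaves choices unchanged and gives the normalization of Zhu (2026). The DM observes $V_0=v$. She believes that $V_1=Z+\varepsilon_1$, where $Z\sim\mu$ is independent of $\varepsilon_1$, and $\varepsilon_1$ has its population distribution. The prior $\mu$ does not depend on $\varepsilon_0$ and need not be correct.

Her integrated CCP vector $p=p(v)$ solves

$$
U(v):=\max_{p\in\Delta}\ \lambda\,\mathbb E\ln\sum_jp_je^{(v_j+Z_j+\varepsilon_{1,j})/\lambda},
\tag{2}
$$

where $\Delta$ is the probability simplex on $\mathcal J$. The solution is unique when $V_1$ is integrable and has a density. It satisfies the Karush–Kuhn–Tucker conditions

$$
\mathbb E\left[\frac{e^{(v_j+Z_j+\varepsilon_{1,j})/\lambda}}{\sum_\ell p_\ell e^{(v_\ell+Z_\ell+\varepsilon_{1,\ell})/\lambda}}\right]\le1,\qquad\text{with equality if }p_j>0
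\tag{3}
$$

(Matějka and McKay, 2015; Caplin et al., 2019; Kristensen and Zhu, 2026). At a realized index $z$, the individual and population CCPs are

$$
P_j(z\mid v):=\mathbb E_{\varepsilon_1}\left[\frac{p_je^{(v_j+z_j+\varepsilon_{1,j})/\lambda}}{\sum_\ell p_\ell e^{(v_\ell+z_\ell+\varepsilon_{1,\ell})/\lambda}}\right],
\qquad
\Phi_j(z;u,\mu):=\mathbb E_{\varepsilon_0}P_j(z\mid u+\varepsilon_0).
$$

By (3), $p_j=\mathbb E_\mu P_j(Z\mid v)$. Average ex ante welfare, net of information costs, is $\overline U(u,\mu):=\mathbb E\,U(u+\varepsilon_0)$.

For $t\in\{0,1\}$, let $F_t$ be the distribution function of $\varepsilon_{t,j}$. Write $R_t:=-\ln(1-F_t)$ for the cumulative hazard, $h_t:=R_t'$ for the hazard rate, and $\sigma_t:=\lim_{x\to\infty}1/h_t(x)$ for the tail scale.

**Assumption 2.1.** The $2n$ variables $\varepsilon_{t,j}$ are independent. Each $F_t$ is fixed and has a positive log-concave density on $\mathbb R$. If $\sigma_1=0$, there is $\rho>0$ such that $h_1(yx)/h_1(x)\to y^\rho$ as $x\to\infty$, for every $y>0$.

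Log-concavity makes $h_t$ nondecreasing, so $\sigma_t\in[0,\infty)$ exists. For Gumbel and logistic distributions, $\sigma_t$ is the usual scale parameter. Normal distributions have $\sigma_t=0$ and $\rho=1$.

To define $s$, let $(\bar e_0,\bar e_1)$ solve

$$
R_0(\bar e_0)+R_1(\bar e_1)=\ln n,\qquad\frac1{h_1(\bar e_1)}=\frac1{h_0(\bar e_0)}+\lambda,
\tag{4}
$$

and set

$$
s:=1/h_0(\bar e_0),\qquad\tau:=s+\lambda,\qquad\kappa:=\lambda/\tau.
$$

Equation (4) describes how the DM narrows $n$ alternatives down to one. She selects partly on tastes, which is free, and partly on shocks, which costs $\lambda$ per unit of information. The second equation equates the net marginal returns.

Finally, define

$$
\mathcal W(u,\mu):=\max_{q\in\Delta}\ \tau\,\mathbb E_\mu\ln\sum_jq_j^\kappa e^{(u_j+Z_j)/\tau}.
\tag{5}
$$

**Lemma 2.1.** *Let Assumption 2.1 hold.*

*(i) Equation (4) has a solution, and $s$ is uniquely determined. If $n\to\infty$ and $\lambda\to\lambda_\infty<\infty$, then $s\to\max\{\sigma_0,\sigma_1-\lambda_\infty\}$.*

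*(ii) If $\mu$ has bounded support, (5) has a unique maximizer. It is the only strictly positive $q$ that solves (1).*

We use this $q$ in (1) throughout. Part (ii) parallels the existence and positivity result of Engh (2025).

## 3 Asymptotic Theory

### 3.1 Aggregation

We let $n\to\infty$ and allow $\lambda>0$ to depend on $n$.

**Assumption 3.1.** $\lambda\to\lambda_\infty$, where $\sigma_0+\lambda_\infty\le\sigma_1$, and $\limsup\kappa<1$.

There are two leading cases. If $\sigma_0>0$ and $\lambda$ is fixed, the assumption reduces to $\sigma_0+\lambda\le\sigma_1$, and $s\to\sigma_1-\lambda$. If $\varepsilon_{t,j}\sim\mathcal N(0,\varsigma_t^2)$, it holds whenever $\lambda=O(1/\sqrt{\ln n})$, for any positive variances, and (4) gives

$$
\frac{\varsigma_0^2}{s^2}+\frac{\varsigma_1^2}{(s+\lambda)^2}=(2+o(1))\ln n.
$$

In this case $s$ shrinks with $n$, as it does for multinomial probit. The assumption says that $\lambda$ stays bounded once $s$ is normalized to one.

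Fix $B<\infty$ and let $\mathcal B:=[-B\tau,B\tau]^n$. We call $(u,z,\mu)$ *admissible* if $u,z\in\mathcal B$ and $\mu(\mathcal B)=1$. This keeps all shares in (1) of the same order. Let $\delta_0$ be the point mass at zero.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, the following hold uniformly over admissible $(u,z,\mu)$.*

*(i) The CCPs satisfy*
$$
\sum_{j\in\mathcal J}\bigl|\Phi_j(z;u,\mu)-\Lambda_j(z)\bigr|\to0.
$$

*(ii) Welfare satisfies*
$$
\overline U(u,\mu)-\overline U(0,\delta_0)=\mathcal W(u,\mu)-s\ln n+o(\tau).
$$

*(iii) $\max_jp_j\to0$ in probability. If $\sigma_1=0$ and $Y$ is drawn from $p$, then $-\ln p_Y/R_1(\bar e_1)\to1$ in probability.*

Part (iii) shows that individual DMs can be far from the aggregate. With normal unobservables, each DM effectively attends to $n^{\varphi+o(1)}$ alternatives, where $\varphi=R_1(\bar e_1)/\ln n$ is bounded away from zero and one. In the aggregate, demand is spread over all $n$.

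The proof has four steps. We first locate the part of the shock distribution that decides the choice. We then show that each DM follows an approximate logit in $z$ with scale $\tau$. Next, we factor her logit weights into a monotone function of tastes and a term that depends on the indices and the prior. Finally, we average out the first factor and use a stability property of the fixed point to determine the second. Appendix A gives the details.

The theorem also applies to a fixed number of products, each sold in many varieties. Suppose product $g$ accounts for a fraction $\phi_g$ of the alternatives, and the indices are constant within products. Its limiting share is then proportional to

$$
\phi_g^{1-\kappa}Q_g^{\kappa}e^{(u_g+z_g)/\tau},
$$

where $Q_g$ is its ex ante share. An outside option with a nonvanishing share can be represented as one such product. By uniformity, the theorem also extends to bounded random coefficients that are independent of the shocks, by integrating (1) over them.

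### 3.2 The threshold

The inequality in Assumption 3.1 cannot be relaxed.

**Theorem 3.2.** *Let Assumption 2.1 hold with $\sigma_0>0$, and fix $\lambda>0$ with $\sigma_0+\lambda>\sigma_1$.*

*(i) Suppose the coordinates of $u$ and $Z$ are uniformly bounded, and draw $Y$ from $p$. Then the rank of $\varepsilon_{0,Y}$ among the $n$ taste shifters, counted from the top, is $O_p(1)$.*

*(ii) The conclusion of Theorem 3.1(i) fails for $B=1$. It also fails if $s$ is replaced by any other bounded positive sequence.*

Thus, for $\sigma_0>0$ and fixed $\lambda$, demand aggregates to (1) if and only if $\lambda\le\sigma_1-\sigma_0$. The concentration in part (i) resembles the freezing transition in the random energy model of Derrida (1981).

## 4 Computation

Evaluating $\Phi$ requires solving (2) for every draw of $\varepsilon_0$, and the solutions may lie on the boundary of the simplex. Evaluating $\Lambda$ requires one interior fixed point and no draws of either unobservable. For a positive $q'\in\Delta$, let $\Lambda^{q'}$ be the first expression in (1) with $q'$ in place of $q$.

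**Proposition 4.1.** *Let $\mu$ have bounded support. Start from the uniform vector $q^{(0)}$ and set $q^{(k+1)}=\mathbb E_\mu\Lambda^{q^{(k)}}(Z)$. Then the Kullback–Leibler divergence satisfies*
$$
\mathrm{KL}(q\,\|\,q^{(k)})\le\kappa^k\ln n.
$$

This is the Blahut–Arimoto iteration with exponent $\kappa$, and the proof adapts the argument of Arimoto (1972). The rate does not depend on the prior or the covariates.

## 5 Estimation

### 5.1 Maximum likelihood

Let $u_j=\alpha'X_{0,j}$ and $z_j=\gamma'X_{1,j}$, with individual-specific covariates absorbed into the regressors. The regressors have fixed dimension, are uniformly bounded, and are independent of $(\varepsilon_0,\varepsilon_1)$. The Econometrician knows the DM's prior over $X_1$, whose support obeys the same bound. The distributions $F_0$ and $F_1$ and the cost $\lambda$ are unknown.

Equation (1) depends on the unknowns only through $\vartheta:=(\alpha/\tau,\gamma/\tau,\kappa)$. Let the true value $\vartheta_0$ lie in a fixed compact set $\Theta$ on which $0<\kappa<1$. Given a random sample of size $N$, let $\widehat\vartheta$ maximize $\sum_{i=1}^N\ln\Lambda_{Y_i}(X_i;\vartheta)$ over $\Theta$. Define

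$$
\mathcal K_n(\vartheta):=\mathbb E_X\,\mathrm{KL}\bigl(\Lambda(X;\vartheta_0)\,\|\,\Lambda(X;\vartheta)\bigr).
$$

**Proposition 5.1.** *Under Assumptions 2.1 and 3.1, as $N,n\to\infty$ at any relative rate,*
$$
\mathbb E_X\bigl\|\Lambda(X;\widehat\vartheta)-\Phi(X)\bigr\|_1\xrightarrow{p}0.
$$
*If also $\liminf_n\inf_{\|\vartheta-\vartheta_0\|\ge c}\mathcal K_n(\vartheta)>0$ for every $c>0$, then $\widehat\vartheta-\vartheta_0\xrightarrow{p}0$.*

The last condition is identification within the limit model, whose log odds are

$$
\ln\frac{\Lambda_j}{\Lambda_\ell}=\kappa\ln\frac{q_j}{q_\ell}+\frac{u_j-u_\ell+z_j-z_\ell}{\tau}.
$$

Under correct beliefs, $q$ is the vector of shares conditional on $X_0$. The limit model then identifies $\kappa$ whenever $\ln(q_j/q_\ell)$ is not collinear with the regressor differences.

### 5.2 Comparison with perfect-information logit

**Proposition 5.2.** *Under the conditions of Theorem 3.1, suppose the coordinates of $Z$ are independent under $\mu$. Then $\Phi$ is within $o(1)$, in total variation, of the multinomial logit with index*
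$$
\frac{u_j}{s}+\frac{z_j}{s+\lambda}+\frac\lambda s\ln\mathbb E_\mu e^{Z_j/\tau}.
$$

If the coordinates are also identically distributed, the last term cancels. A perfect-information logit with scale $s$ and coefficients $(\alpha,(1-\kappa)\gamma)$ then reproduces the CCPs. Its fit is exact in the limit, yet it shrinks the value of every uncertain attribute, relative to the known attributes, by the factor $s/(s+\lambda)$.

In this case, recovering $\kappa$ requires a restriction linking $\alpha$ and $\gamma$. Suppose payoffs are measured in money, a posted price enters $V_0$, and a fee that must be learned enters $V_1$. Their logit coefficients satisfy

$$
\lambda=\frac1{|\text{fee coefficient}|}-\frac1{|\text{price coefficient}|}.
$$

Chetty et al. (2009) measure inattention by the ratio of two such responses, and Brown and Jeon (2024) derive unequal logit weights under their parametric prior. Proposition 5.2 shows that the difference of the reciprocals equals the information cost for all $F_0$ and $F_1$ covered by Theorem 3.1.

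## 6 Conclusion

In large choice sets, heterogeneous rationally inattentive DMs aggregate to the demand system (1), provided that tastes and information costs are not too large relative to what can be learned. The limit replaces two unknown distributions and a continuum of information problems with one scalar and one fixed point.

Several questions remain open. We give no rate in $n$, and convergence may be slow for normal shocks, as it is in classical extreme-value theory. We do not treat the regime $\kappa\to1$, which includes normal unobservables with fixed $\lambda$. We also do not derive the demand system beyond the threshold of Theorem 3.2.

## Appendix A. Proofs for Sections 2 and 3

We prove uniform statements by working along an arbitrary admissible sequence. The constant $C$ may change between uses but does not depend on $n$, $j$, or $v$. We use three standard results.

- Convolutions of log-concave densities are log-concave, and a log-concave density has a log-concave survival function (Prékopa, 1973).
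- A log-concave law on $\mathbb R$ has Poincaré constant at most 12 times its variance (Bobkov, 1999). The same constant holds for product measures. Since a maximum is 1-Lipschitz, i.i.d. log-concave $\xi_j$ and constants $a_j$ satisfy
$$
\operatorname{Var}\max_j(a_j+\xi_j)\le12\operatorname{Var}\xi_1.
\tag{A.1}
$$
- If $h_1$ is regularly varying with index $\rho>0$, then $R_1(x)\sim xh_1(x)/(1+\rho)$ as $x\to\infty$ (Karamata's theorem; Bingham et al., 1987).

### A.1 Proof of Lemma 2.1

(i) Parameterize the first equation in (4) by $r=R_1(\bar e_1)\in(0,\ln n)$. Both $1/h_1(\bar e_1)$ and $-1/h_0(\bar e_0)$ are continuous and nonincreasing in $r$. The hazard rates vanish at $-\infty$, so the sum of these terms runs from $+\infty$ to $-\infty$. It therefore equals $\lambda$ somewhere, and each term is constant on the set of solutions.

We always have $s\ge\max\{\sigma_0,\sigma_1-\lambda\}$. Every subsequence has a further subsequence on which $\bar e_0\to\infty$ or $\bar e_1\to\infty$. There, $s\to\sigma_0$ or $s\to\sigma_1-\lambda_\infty$, respectively. This gives the limit.

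(ii) Because $0<\kappa<1$, the objective in (5) is strictly concave and has infinite slope in any coordinate that equals zero. Its maximizer is therefore unique and interior. The first-order condition says that $\mathbb E_\mu\Lambda_j(Z)/q_j$ is constant in $j$, and adding up makes the constant one. ∎

### A.2 Preliminary bounds

Let $\eta_j$ be independent standard Gumbel variables and put $\xi_j:=\varepsilon_{1,j}+\lambda\eta_j$. Define

$$
S(x):=\Pr(\xi_j>x),\qquad R:=-\ln S,\qquad h:=R',\qquad D(x):=x-\lambda R(x).
$$

The function $R$ is convex and strictly increasing. Since $S(x)\ge\Pr(\varepsilon_{1,j}\ge0)\Pr(\lambda\eta_j>x)$, the concave function $D$ is bounded below as $x\to\infty$. Hence $D$ is nondecreasing and $h\le1/\lambda$.

Write $U=U(v)$, and set

$$
a_j:=v_j+\lambda\ln p_j,\qquad b_j:=U-a_j\in(-\infty,\infty].
$$

By the Gumbel representation of the logit, $P_j(z\mid v)$ is the probability that $j$ maximizes $a_\ell+z_\ell+\xi_\ell$. Let $Y$ maximize $a_\ell+Z_\ell+\xi_\ell$, so that $\Pr(Y=j\mid v)=p_j$.

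The next two lemmas require only Assumption 2.1 and bounds on $\lambda$, $\|u\|_\infty$, and $\|Z\|_\infty$.

**Lemma A.1.** *For every $v$ and $j$:*

*(i) $\mathbb E[(\max_\ell(a_\ell+\xi_\ell)-U)^2\mid v]\le C$;*

*(ii) $p_j\ge\frac12S(b_j+C)$;*

*(iii) $\varepsilon_{0,j}+D(x)\le U+C$ for every real $x\le b_j$.*

*Proof.* (i) The conditional mean of $\max_\ell(a_\ell+Z_\ell+\xi_\ell)$ is $U+\lambda\mathbb E\eta_1$. Removing $Z$ changes the maximum by at most $C$. Now apply (A.1).

(ii) By (i), $\max_{\ell\ne j}(a_\ell+\xi_\ell)\le U+C$ with probability at least $1/2$. This event is independent of $\xi_j$. On it, $Y=j$ whenever $\xi_j$ exceeds $b_j$ by a sufficiently large constant.

(iii) Suppose $p_j>0$. By (ii) and $h\le1/\lambda$, we have $\lambda\ln p_j\ge-\lambda R(b_j)-C$. Hence

$$
v_j=U-b_j-\lambda\ln p_j\le U-D(b_j)+C,
$$

and the claim follows because $D$ is nondecreasing.

Suppose $p_j=0$. The denominator in (3) then does not involve $\varepsilon_{1,j}$, and Jensen's inequality gives

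$$
1\ge e^{(v_j-U-C)/\lambda}\,\mathbb Ee^{\varepsilon_{1,j}/\lambda}.
$$

Moreover, $S(x)=\mathbb E[1-\exp(-e^{(\varepsilon_{1,j}-x)/\lambda})]\le e^{-x/\lambda}\mathbb Ee^{\varepsilon_{1,j}/\lambda}$. Thus $D(x)\le\lambda\ln\mathbb Ee^{\varepsilon_{1,j}/\lambda}\le U-v_j+C$ for all $x$. ∎

**Lemma A.2.** *With $\varepsilon_0$ random, $b_Y=\xi_Y+O_p(1)$, and*

$$
U\le\varepsilon_{0,Y}+D(\xi_Y)+O_p(1),
\tag{A.2}
$$

$$
R_0(\varepsilon_{0,Y})+R(\xi_Y)\le\ln n+2\ln(1+R(\xi_Y))+O_p(1).
\tag{A.3}
$$

*Proof.* The variable $a_Y+\xi_Y$ is within $C$ of $\max_\ell(a_\ell+\xi_\ell)$. Lemma A.1(i) therefore gives $U=a_Y+\xi_Y+O_p(1)$, which is the first claim.

Each $S(\xi_j)$ is uniform and independent of $v$. By a union bound, the probability that $S(\xi_j)\le e^{-c}p_j$ for some $j$ is at most $e^{-c}$. Hence $\ln p_Y\le-R(\xi_Y)+O_p(1)$, which gives (A.2).

The variables $R_0(\varepsilon_{0,j})$ and $R(\xi_j)$ are independent standard exponentials. Conditioning on the second,

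$$
\Pr\bigl\{R_0(\varepsilon_{0,j})+R(\xi_j)>\ln n+2\ln(1+R(\xi_j))+c\bigr\}
\le\frac{e^{-c}}n\int_0^\infty\frac{dr}{(1+r)^2}=\frac{e^{-c}}n.
$$

A union bound gives (A.3). ∎

**Lemma A.3.** *Let $x=x_n\to\infty$ with $\limsup\lambda h_1(x)<1$. Then $R(x)=R_1(x)+O(1)$ and $h(x)/h_1(x)\to1$.*

*Proof.* Pass to a subsequence with $\lambda h_1(x)\to c<1$. For fixed $y$,

$$
e^{R_1(x)}S\bigl(x+y/h_1(x)\bigr)=\mathbb E\exp\bigl\{R_1(x)-R_1\bigl(x+y/h_1(x)-\lambda\eta_1\bigr)\bigr\}.
$$

Assumption 2.1 implies $h_1(x+O(1))/h_1(x)\to1$, so the integrand converges to $e^{-y+c\eta_1}$. By convexity of $R_1$, it is eventually at most $e^{-y}(1+e^{c'\eta_1})$ for any fixed $c'\in(c,1)$, and this bound is integrable. Hence

$$
R\bigl(x+y/h_1(x)\bigr)-R_1(x)\to y-\ln\Gamma(1-c).
$$

Setting $y=0$ gives the first claim. The left side is convex in $y$, so its derivative at zero converges to one. ∎

### A.3 Localization

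Assumption 3.1 holds in Sections A.3–A.5. By Lemma 2.1, $\tau\to\sigma_1$. The ratio $\nu:=\lambda/s$ is bounded.

**Lemma A.4.** *There are deterministic sequences $c_n\to\infty$ and $b^-\le b^+\le\infty$, with $b^--c_n\to\infty$, such that*

$$
\Pr(b^-\le b_Y\le b^+)\to1
\quad\text{and}\quad
\tau h\to1\ \text{ uniformly on }\ I:=[b^--c_n,\,b^++c_n]\cap\mathbb R.
$$

*Proof when $\sigma_1=0$.* Here $s,\tau\to0$, so $\bar e_0,\bar e_1\to\infty$.

We first bound $U$ from below. Let $k:=\lceil e^{R_1(\bar e_1)}\rceil$. By (4) and convexity of $R_0$, the number of tastes above $\bar e_0-1$ is binomial with mean at least $e^{R_1(\bar e_1)+h_0(\bar e_0-1)}$. Since $h_0(\bar e_0-1)\to\infty$, this number is at least $k$ with probability approaching one.

Evaluate (2) at the uniform vector on $k$ such alternatives. The maximum of their shocks $\varepsilon_{1,j}$ exceeds $\bar e_1$ with probability at least $1-e^{-1}$, so its mean is at least $\bar e_1-C$ by (A.1). With probability approaching one, therefore,

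$$
U\ge\bar e_0+\bar e_1-\lambda R_1(\bar e_1)-C.
$$

Convexity of $R_0$ also gives $\varepsilon_{0,Y}\le\bar e_0+s\{R_0(\varepsilon_{0,Y})-R_0(\bar e_0)\}$. Combining these two bounds with (A.2), (A.3), and (4) yields

$$
\psi(\xi_Y)\ge\bar e_1-\tau R_1(\bar e_1)-O_p(1),
\qquad
\psi(x):=x-\tau R(x)+2s\ln(1+R(x)).
\tag{A.4}
$$

For fixed $y$ near one, $\lambda h_1(y\bar e_1)=\kappa y^\rho+o(1)$ is bounded away from one. Lemma A.3 and Karamata's theorem then give

$$
\frac{\psi(y\bar e_1)}{\bar e_1}\to y-\frac{y^{1+\rho}}{1+\rho},
\qquad
\frac{\bar e_1-\tau R_1(\bar e_1)}{\bar e_1}\to\frac\rho{1+\rho}.
$$

The first limit has its strict maximum, $\rho/(1+\rho)$, at $y=1$. The function $\psi$ is quasiconcave, because it is concave in the increasing variable $R(x)$. For small fixed $\delta>0$ and large $n$, its values outside $[(1-\delta)\bar e_1,(1+\delta)\bar e_1]$ are thus at most the larger endpoint value.

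By (A.4), $\xi_Y/\bar e_1\to1$ in probability, and hence $b_Y/\bar e_1\to1$. Choose $c_n\to\infty$ with $c_n=o(\bar e_1)$ and $\Pr(|b_Y-\bar e_1|>c_n)\to0$. Set $b^\pm:=\bar e_1\pm c_n$. Lemma A.3 gives $\tau h\to1$ on $I$.

*Proof when $\sigma_1>0$.* Here $\lambda_\infty<\sigma_1$, so Lemma A.3 gives $\tau h(x)\to1$ along every sequence $x\to\infty$. It suffices to show that $\min_jb_j\to\infty$ in probability. We can then take $b^+=\infty$, let $b^-\to\infty$ slowly, and set $c_n=b^-/2$.

Fix $c$, allow constants to depend on it, and let $\varepsilon^*:=\max_j\varepsilon_{0,j}$. On the event $\min_jb_j\le c$, we have $U\le\varepsilon^*+C$, since $a_j\le v_j$.

The bounds $S(x)\ge\Pr(\eta_1\ge0)e^{-R_1(x)}$ and $h_1\le1/\sigma_1$ give $R(x)\le C+x_+/\sigma_1$. Hence $D(x)\ge(1-\lambda/\sigma_1)x-C$ for $x\ge0$. On the event, Lemma A.1(iii) therefore implies, for every $\ell$,

$$
\frac{(b_\ell)_+}{\sigma_1}\le\frac{\varepsilon^*-\varepsilon_{0,\ell}+C}{\sigma_1-\lambda}.
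$$

Inserting this into Lemma A.1(ii) and summing over $\ell$, we obtain

$$
\sum_\ell\exp\Bigl\{-\frac{\varepsilon^*-\varepsilon_{0,\ell}}{\sigma_1-\lambda}\Bigr\}\le C.
\tag{A.5}
$$

For fixed $k$, the $k$ smallest values of $n(1-F_0(\varepsilon_{0,j}))$ converge in law to the first $k$ arrival times $\Gamma_1<\cdots<\Gamma_k$ of a unit Poisson process. Since $1/h_0\to\sigma_0$, the sum of the $k$ largest terms in (A.5) converges in law to

$$
\sum_{\ell\le k}(\Gamma_1/\Gamma_\ell)^{\sigma_0/(\sigma_1-\lambda_\infty)}\ \ge\ \sum_{\ell\le k}\Gamma_1/\Gamma_\ell.
$$

The right side diverges almost surely as $k\to\infty$. The probability of (A.5) therefore tends to zero. ∎

### A.4 The individual solution

By Lemma A.4 and Markov's inequality, there is $\epsilon_n\to0$ such that the event

$$
\mathcal E_n:=\Bigl\{\sum_{j:\,b_j\notin[b^-,b^+]}p_j\le\epsilon_n\Bigr\}
$$

has probability approaching one. In this subsection we condition on an arbitrary sequence of tastes in $\mathcal E_n$, so all conclusions are uniform on $\mathcal E_n$.

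For $\omega\in\Delta$, define

$$
T(\omega,z):=\sum_j\omega_je^{z_j/\tau},
\qquad
m_j(\omega):=\mathbb E_\mu\frac{e^{Z_j/\tau}}{T(\omega,Z)}.
$$

Then $T\in[e^{-B},e^B]$, $m_j\in[e^{-2B},e^{2B}]$, and $\sum_j\omega_jm_j(\omega)=1$. Let

$$
\mathcal G:=\{j:\ p_j>0,\ b^--c_n/2\le b_j\le b^++c_n/2\}.
$$

**Lemma A.5.** *There is $y_n=O(1)$ such that $\omega_j:=S(b_j+y_n)\mathbf 1\{j\in\mathcal G\}$ defines a probability vector with $\max_j\omega_j\to0$. Uniformly in $j$ and $z\in\mathcal B$,*

$$
P_j(z\mid v)\ge(1-o(1))\frac{\omega_je^{z_j/\tau}}{T(\omega,z)}.
\tag{A.6}
$$

*Proof.* Let $M$ and $M'$ be the maxima of $a_j+\xi_j$ over $\mathcal G$ and over its complement. They are independent. Since $\Pr(Y\notin\mathcal G\mid v)\to0$,

$$
\Pr(M'>M+2B\tau)\to0.
\tag{A.7}
$$

Together with Lemma A.1(i), this shows that $M-U$ is tight. Now

$$
\Pr(M\le U+y)=\prod_{j\in\mathcal G}\{1-S(b_j+y)\},
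$$

and $\max_{\mathcal G}S(b_j+y)\to0$ for bounded $y$. Hence $\sum_{\mathcal G}S(b_j+y)$ is above one at $y=-C$ and below one at $y=C$. Continuity gives $y_n$.

Put $U':=U+y_n$. Because $\tau h\to1$ on $I$,

$$
\Pr(a_j+z_j+\xi_j>U'+\tau y)=(1+o(1))\,\omega_je^{z_j/\tau-y},
\tag{A.8}
$$

uniformly over $j\in\mathcal G$, $z\in\mathcal B$, and bounded $y$. Thus $(M-U')/\tau$ converges to the standard Gumbel law. That law has full support, so (A.7) and independence force $(M'-U')/\tau\to-\infty$ in probability.

It follows from (A.8) that

$$
G_j:=\frac{\max_{\ell\ne j}(a_\ell+z_\ell+\xi_\ell)-U'}\tau-\ln T(\omega,z)
$$

converges to the standard Gumbel law, uniformly in $j$ and $z$. Condition on $G_j$, which is independent of $\xi_j$, and apply (A.8) again. For fixed $A$ and $j\in\mathcal G$,

$$
P_j(z\mid v)\ge(1-o(1))\frac{\omega_je^{z_j/\tau}}{T(\omega,z)}\,\mathbb E\bigl[e^{-G_j}\mathbf 1\{|G_j|\le A\}\bigr].
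$$

Let $n\to\infty$ and then $A\to\infty$, and use $\mathbb Ee^{-\eta_1}=1$. For $j\notin\mathcal G$, (A.6) is trivial. ∎

The two vectors compared in (A.6) each sum to one. Therefore

$$
\sum_j\Bigl|P_j(z\mid v)-\frac{\omega_je^{z_j/\tau}}{T(\omega,z)}\Bigr|\to0.
\tag{A.9}
$$

Averaging (A.6) and (A.9) over $\mu$ gives

$$
\omega_j\le Cp_j\ \text{ for all }j,\qquad\sum_j|p_j-\omega_jm_j(\omega)|\to0.
\tag{A.10}
$$

**Lemma A.6.** *There is a nondecreasing function $\chi\ge0$, which may depend on $v$, such that $\chi_j:=\chi(\varepsilon_{0,j})$ satisfies $\max_j\chi_j\to0$ and*

$$
\sum_j\bigl|\omega_j-\chi_je^{u_j/s}m_j(\omega)^\nu\bigr|\to0.
\tag{A.11}
$$

*Proof.* Let $I':=[b^--c_n/4,\,b^++c_n/4]\cap\mathbb R$, and define

$$
\widehat b_j:=\inf\{x\in I':D(x)\ge U'-\varepsilon_{0,j}\},\qquad\chi_j:=S(\widehat b_j),
$$

with $\inf\emptyset=\infty$ and $S(\infty)=0$. Then $\chi_j$ is a nondecreasing function of $\varepsilon_{0,j}$, and $\chi_j\le S(b^--c_n/4)\to0$.

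On $I$, we have $D'=(1-\kappa)(1+o(1))$, which is bounded away from zero, and $R'/D'=(1+o(1))/s$. For $j\in\mathcal G$, put $b_j':=b_j+y_n$. The definitions of $a_j$ and $\omega_j$ give

$$
U'-\varepsilon_{0,j}=D(b_j')+u_j+\lambda\ln(p_j/\omega_j).
\tag{A.12}
$$

By (A.10) and the definition of $\mathcal E_n$, there is a set $\mathcal H\subset\mathcal G$ with $\sum_{j\notin\mathcal H}p_j\to0$ on which $b_j\in[b^-,b^+]$ and $p_j/(\omega_jm_j(\omega))\to1$ uniformly. For $j\in\mathcal H$, the last two terms in (A.12) are $O(\tau)$. Hence $\widehat b_j$ is interior to $I'$ and $D(\widehat b_j)=U'-\varepsilon_{0,j}$. It follows that, uniformly on $\mathcal H$,

$$
\ln\frac{\omega_j}{\chi_j}=R(\widehat b_j)-R(b_j')=\frac{u_j}s+\nu\ln m_j(\omega)+o(1).
$$

Since $\omega_j\le Cp_j$, the terms outside $\mathcal H$ are negligible once we show that $\chi_j\le Cp_j$ for every $j$. There are three cases.

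1. If $j\in\mathcal G$ and $\widehat b_j<\infty$, then (A.10) and (A.12) give $D(\widehat b_j)\ge D(b_j')-C\tau$. Thus $\widehat b_j\ge b_j'-C\tau$, and $\chi_j\le C\omega_j\le Cp_j$.
2. If $b_j<b^--c_n/2$, Lemma A.1(ii) gives $2p_j\ge S(b^--c_n/4)\ge\chi_j$.
3. If $b^+<\infty$ and $b_j>b^++c_n/2$, Lemma A.1(iii) gives $U'-\varepsilon_{0,j}\ge D(b^++c_n/2)-C>\sup_{I'}D$. Thus $\chi_j=0$.

When $b^+=\infty$, the function $D$ is unbounded above, so Lemma A.1(iii) rules out $b_j=\infty$. The three cases therefore cover every $j$ with $\chi_j>0$. ∎

### A.5 Proof of Theorem 3.1

By (A.11), $\sum_j\chi_j$ is bounded away from zero on $\mathcal E_n$. Let $\bar\chi_j:=\chi_j/\sum_\ell\chi_\ell$ on $\mathcal E_n$, and $\bar\chi_j:=1/n$ otherwise.

**Lemma A.7.** *Uniformly over deterministic $\zeta\in[-C,C]^n$ with average $\bar\zeta$, we have $\mathbb E\,|\sum_j\bar\chi_j\zeta_j-\bar\zeta|\to0$.*

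*Proof.* Rank the alternatives by decreasing taste. The ranking is a uniform random permutation. Let $A_k$ be the average of $\zeta_j-\bar\zeta$ over the top $k$ alternatives. These averages form a reverse martingale with $\mathbb EA_k^2\le C/k$, so Doob's inequality gives $\mathbb E\max_{\ell\ge k}A_\ell^2\le C/k$.

With $\bar\chi_{(n+1)}:=0$, summation by parts yields

$$
\sum_j\bar\chi_j\zeta_j-\bar\zeta=\sum_{\ell=1}^n\ell\,(\bar\chi_{(\ell)}-\bar\chi_{(\ell+1)})A_\ell.
$$

The coefficients are nonnegative by monotonicity of $\chi$, and they sum to one. Those with $\ell<k$ total at most $k\max_j\bar\chi_j$. Let $n\to\infty$ and then $k\to\infty$. ∎

**Lemma A.8.** *Consider sequences $\omega,\omega'\in\Delta$, $r\in\mathbb R_+^n$, and $c,c'>0$, with $\nu\ge0$ bounded. If*

$$
\sum_j|\omega_j-c\,r_jm_j(\omega)^\nu|\to0
\quad\text{and}\quad
\sum_j|\omega_j'-c'r_jm_j(\omega')^\nu|\to0,
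$$

*then $\|\omega-\omega'\|_1\to0$.*

*Proof.* Put $g_j:=m_j(\omega)/m_j(\omega')\in[e^{-4B},e^{4B}]$ and $k:=c/c'$. Summing over $j$ shows that $k$ is bounded above and away from zero. Hence $\sum_j|\omega_j-k\omega_j'g_j^\nu|\to0$.

Let $\mathbb E'$ average over $j$ with probabilities $\omega_j'm_j(\omega')$. Then

$$
1=\sum_j\omega_jm_j(\omega)=k\,\mathbb E'g^{1+\nu}+o(1).
$$

The Cauchy–Schwarz inequality gives

$$
\begin{aligned}
1&\le\mathbb E_\mu\frac{T(\omega,Z)}{T(\omega',Z)}\ \mathbb E_\mu\frac{T(\omega',Z)}{T(\omega,Z)}\\
&=\Bigl(\sum_j\omega_jm_j(\omega')\Bigr)\Bigl(\sum_j\omega_j'm_j(\omega)\Bigr)
=k\,\mathbb E'g^\nu\,\mathbb E'g+o(1).
\end{aligned}
$$

Thus $\operatorname{Cov}'(g,g^\nu)\le o(1)$. The map $x\mapsto x^\nu$ is nondecreasing and uniformly Lipschitz on the range of $g$, so $\operatorname{Var}'(g^\nu)\le C\operatorname{Cov}'(g,g^\nu)\to0$. Consequently, $\omega$ is within $o(1)$ of a multiple of $\omega'$. Both vectors sum to one, which proves the claim. ∎

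*Proof of part (i).* Let $\omega^*\in\Delta$ be proportional to $(q_j^\kappa e^{u_j/\tau})_j$. Then $\Lambda_j(z)=\omega_j^*e^{z_j/\tau}/T(\omega^*,z)$ and $q_j=\omega_j^*m_j(\omega^*)$. Eliminating $q_j$ gives

$$
\omega_j^*=c^*e^{u_j/s}m_j(\omega^*)^\nu
\tag{A.13}
$$

for some $c^*>0$. In particular, $n\omega_j^*$ is bounded above and away from zero.

Let $\omega'\in\Delta$ be proportional to $(\bar\chi_j\omega_j^*)_j$. Apply Lemma A.7 with $\zeta_j=n\omega_j^*$ and with $\zeta_j=n\omega_j^*e^{z_j/\tau}\mathbf 1\{j\in\mathcal A\}$. Uniformly over deterministic $\mathcal A\subset\mathcal J$ and $z\in\mathcal B$, we obtain

$$
\mathbb E\Bigl|\sum_{j\in\mathcal A}(\omega_j'-\omega_j^*)e^{z_j/\tau}\Bigr|\to0.
\tag{A.14}
$$

By Fubini's theorem, $\mathbb E_\mu|T(\omega',Z)-T(\omega^*,Z)|\to0$ in probability. Hence $\max_j|m_j(\omega')-m_j(\omega^*)|\to0$ in probability.

In view of (A.11) and (A.13), both hypotheses of Lemma A.8 now hold in probability with $r_j=\chi_je^{u_j/s}$. Therefore $\|\omega-\omega'\|_1\to0$ in probability. Combining this with (A.9) and (A.14),

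$$
\sum_{j\in\mathcal A}P_j(z\mid u+\varepsilon_0)-\sum_{j\in\mathcal A}\Lambda_j(z)\xrightarrow{p}0.
$$

Take expectations with $\mathcal A=\{j:\Phi_j>\Lambda_j\}$. This proves (i).

*Proof of part (ii).* Replace $(u,Z)$ by $(yu,yZ)$ for $y\in[0,1]$. The values of (2) and (5) are convex in $y$. Differentiating each objective at its maximizer gives a subgradient. After averaging over tastes, these subgradients are

$$
\mathbb E_\mu\sum_j(u_j+Z_j)\Phi_j(yZ)
\qquad\text{and}\qquad
\mathbb E_\mu\sum_j(u_j+Z_j)\Lambda_j(yZ),
$$

with both CCPs computed in the rescaled problem. By (i), they differ by $o(\tau)$, uniformly in $y$. Integrate over $y$ and use $\mathcal W(0,\delta_0)=s\ln n$.

*Proof of part (iii).* The first claim follows from (A.10) and $\max_j\omega_j\to0$. With probability approaching one, $Y\in\mathcal H$, and then $-\ln p_Y=R(b_Y+y_n)+O(1)$. If $\sigma_1=0$, then $b_Y/\bar e_1\to1$ in probability. Lemma A.3 and regular variation of $R_1$ give the second claim. ∎

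### A.6 Proof of Theorem 3.2

(i) Choose $\bar\sigma$ with $\max\{\sigma_1,\lambda\}<\bar\sigma<\sigma_0+\lambda$. Then $\mathbb Ee^{\xi_j/\bar\sigma}<\infty$, and Markov's inequality gives $x\le\bar\sigma R(x)+C$ for all $x$. Hence $D\le(\bar\sigma-\lambda)R+C$.

Let $\varepsilon^*:=\max_j\varepsilon_{0,j}$ and $H:=\ln n-R_0(\varepsilon_{0,Y})$. Choosing the favorite alternative without learning gives $U\ge\varepsilon^*-C$. Also, $R_0(\varepsilon^*)=\ln n+O_p(1)$ and $h_0\le1/\sigma_0$. By (A.2),

$$
\sigma_0H\le\varepsilon^*-\varepsilon_{0,Y}+O_p(1)\le(\bar\sigma-\lambda)R(\xi_Y)+O_p(1).
$$

By (A.3),

$$
R(\xi_Y)-2\ln(1+R(\xi_Y))\le H+O_p(1).
$$

Since $0<\bar\sigma-\lambda<\sigma_0$, these inequalities imply $R(\xi_Y)=O_p(1)$ and then $H\le O_p(1)$. The expected number of alternatives with $R_0(\varepsilon_{0,j})\ge\ln n-c$ is at most $e^c$. The rank of $Y$ is therefore $O_p(1)$.

(ii) Suppose the conclusion of Theorem 3.1(i) holds with $B=1$ for some bounded positive sequence $s$, and let $\tau=s+\lambda$. Take $\mu=\delta_0$. Then (1) is the logit with index $u_j/s+z_j/\tau$.

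Let $d$ be the indicator vector of a set $\mathcal A$ of $\lfloor n/2\rfloor$ alternatives. A subscript $\mathcal A$ denotes summation over this set. Put $p=p(\varepsilon_0)$. Evaluate the objective in (2) at $v=\varepsilon_0+sd$ and at the probability vector proportional to $(p_je^{d_j})_j$. This gives

$$
U(\varepsilon_0+sd)-U(\varepsilon_0)\ge\int_0^\tau P_{\mathcal A}(yd\mid\varepsilon_0)\,dy-\lambda\ln\{1+(e-1)p_{\mathcal A}\}.
$$

Because $p(v)$ is a subgradient of $U$, the left side equals $\int_0^sp_{\mathcal A}(\varepsilon_0+yd)\,dy$. Taking expectations and using the supposed approximation,

$$
\begin{aligned}
\lambda\,\mathbb E\ln\{1+(e-1)p_{\mathcal A}\}
&\ge\int_0^\tau\Phi_{\mathcal A}(yd;0,\delta_0)\,dy-\int_0^s\Phi_{\mathcal A}(0;yd,\delta_0)\,dy\\
&=\lambda\ln\frac{1+e}2+o(1).
\end{aligned}
$$

Since $\mathbb Ep_{\mathcal A}\to1/2$, strong concavity of the logarithm on $[1,e]$ forces $\operatorname{Var}(p_{\mathcal A})\to0$. Exchangeability of $p$ gives

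$$
\operatorname{Var}(p_{\mathcal A})=\frac{|\mathcal A|(n-|\mathcal A|)}{n(n-1)}\Bigl(\mathbb E\sum_jp_j^2-\frac1n\Bigr),
$$

so $\mathbb E\sum_jp_j^2\to0$. By (i), however, there is a fixed $k$ for which the top $k$ alternatives carry expected probability at least $1/2$. Then $\mathbb E\sum_jp_j^2\ge1/(4k)$, a contradiction. ∎

## Appendix B. Proofs for Sections 4 and 5

### B.1 Proof of Proposition 4.1

Let $\tau f(\cdot)$ be the objective in (5). For any positive $q'\in\Delta$, joint convexity of the divergence and $q=\mathbb E_\mu\Lambda^q$ give

$$
\mathrm{KL}(q\,\|\,\mathbb E_\mu\Lambda^{q'})
\le\mathbb E_\mu\mathrm{KL}(\Lambda^q\,\|\,\Lambda^{q'})
=\kappa\,\mathrm{KL}(q\,\|\,q')-f(q)+f(q')
\le\kappa\,\mathrm{KL}(q\,\|\,q').
$$

Iterate this inequality and use $\mathrm{KL}(q\,\|\,q^{(0)})\le\ln n$. ∎

### B.2 Proof of Proposition 5.1

By (A.13), $\ln(n\Lambda_j(x;\vartheta))$ is bounded uniformly in $(n,j,x,\vartheta)$. It is also equicontinuous in $\vartheta$. To see this, take any sequence with $\|\vartheta-\vartheta'\|\to0$. The weights $\omega^*(\vartheta')$ satisfy Equation (A.13) for $\vartheta$ up to factors $1+o(1)$. Lemma A.8, whose proof does not require $n\to\infty$, gives $\|\omega^*(\vartheta)-\omega^*(\vartheta')\|_1\to0$. Hence the values of $m_j$ agree up to a uniform $o(1)$. Equation (A.13) then gives $\omega_j^*(\vartheta)/\omega_j^*(\vartheta')\to1$ uniformly in $j$.

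Chebyshev's inequality on a finite net of $\Theta$ now shows that $N^{-1}\sum_i\ln(n\Lambda_{Y_i}(X_i;\vartheta))$ is within $o_p(1)$ of its expectation, uniformly in $\vartheta$. By Theorem 3.1(i), that expectation is uniformly within $o(1)$ of

$$
\mathbb E_X\sum_j\Lambda_j(X;\vartheta_0)\ln\bigl(n\Lambda_j(X;\vartheta)\bigr).
$$

Therefore $\mathcal K_n(\widehat\vartheta)\to0$ in probability. Pinsker's inequality and Theorem 3.1(i) give the first claim, and the separation condition gives the second. ∎

### B.3 Proof of Proposition 5.2

Since $\omega_j^*=O(1/n)$ and the $Z_j$ are independent, $\operatorname{Var}_\mu T(\omega^*,Z)=O(1/n)$. Uniformly in $j$, it follows that

$$
m_j(\omega^*)=(1+o(1))\frac{\mathbb E_\mu e^{Z_j/\tau}}{\mathbb E_\mu T(\omega^*,Z)}.
$$

Substitute this into (A.13) and apply Theorem 3.1(i). ∎
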